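# A lower bound on the phase transition of total variation minimization on every graph, exact up to a cycle term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization recovers piecewise constant signals from few random measurements. It passes from failure to success when the number of measurements crosses the statistical dimension $\delta$ of a descent cone. Daei, Haddadi and Amini bounded this threshold from below for one-dimensional signals. We prove a lower bound on every finite graph, images included, together with an estimate of its error: $\widehat m-1\le\delta\le\widehat m+\varepsilon$. The number $\widehat m$ is obtained from a recursion for scalar probability laws, and in one dimension it is never smaller than the earlier bound. The term $\varepsilon$ is at most the number of independent cycles on which the signal is constant, and at most $2n/\mathrm{girth}$. The threshold is thus located within one measurement on every tree, and within $o(n)$ measurements on locally tree-like graphs. The cycle term is sharp, and $\widehat m$ is the largest lower bound that scales with the degree of graph covers.

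## I. Introduction

Compressed sensing seeks a structured vector $x\in\mathbb R^n$ from measurements $y=Ax\in\mathbb R^m$ with $m<n$. The entries of $x$ often sit on the vertices of a simple graph $G=(V,E)$, and few edges join unequal entries. A path describes a time series, a grid describes an image, and other graphs describe network data. The usual decoder is

$$\mathsf P_{\rm TV}:\quad \min_{z\in\mathbb R^n}\ \|z\|_{\rm TV}:=\sum_{vw\in E}|z_v-z_w|\quad\text{s.t.}\quad Az=y .$$

It *succeeds* when $x$ is its unique solution. If the null space of $A$ is uniformly distributed, the success probability rises sharply near the statistical dimension $\delta$ of the descent cone at $x$ [2].

The definition of $\delta$ contains a high-dimensional optimization in which neighbouring vertices compete for the same dual variables. The bound of [1] ignores this competition. We account for it exactly along trees, and show that cycles can only raise the resulting value, by a controlled amount.

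### A. Prior Works

Daei, Haddadi and Amini [1] treat the path. They let each vertex choose its dual variables separately, which gives a lower bound in terms of the numbers of consecutive, individual and tail-end variations. Its accuracy is supported by simulations.

Cai and Xu [3] show that the hardest signals with $s$ jumps on a path need about $\sqrt{sn}$ measurements, up to a logarithmic factor. Genzel, März and Seidel [4] show that $O(s\log^2 n)$ measurements suffice for well-separated jumps.

Donoho, Johnstone and Montanari [5] predict the one-dimensional transition from a numerically evaluated denoising risk. Zhang, Xu, Cai and Lai [6], using [7], prove that on the path $\delta$ is within $6$ of the quantity $B_u$ defined in (2) below. They do not evaluate $B_u$.

For general analysis operators, Genzel, Kutyniok and März [8] give explicit upper bounds on the threshold. For general graphs, Chatterjee and Ghoshal [9] give a deterministic min–max formula over vertex sets for the TV denoiser. We know of no published formula for the threshold on general trees or on graphs of large girth.

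Several of our ingredients have precedents.

- The level sets of the TV denoiser solve cut problems [10], and its Jacobian averages over fused regions [11].
- Clipped messages compute the denoiser on a tree [12]. Levels are used in [13] to find the energy of the Brownian taut string.
- The functional (4) below is the zero-temperature Bethe functional of the cavity method [14]. Anantharam and Salez [15] proved a formula of the same shape, a maximum over solutions of a clipped distributional equation, for load balancing on sparse random graphs.
- Graph covers were used to prove lower bounds by Ruozzi [16], for log-supermodular partition functions, and by Csikvári [17], for matchings.

### B. Contribution

We bound $\delta$ from below on every graph, with no condition on the sparsity, the separation of the jumps or the degrees. We also prove a matching upper bound, up to a sharp term that counts cycles.

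The main step compares the graph with its covers when every vertex of the cover receives *independent* Gaussian noise. The difference is an explicit nonnegative quantity, which we bound by counting. For a regular class of signals, we also identify the optimal message law, so that the threshold is given by a single monotone iteration.

### C. Outline of the paper

Section II recalls the geometric background. Section III states the theorem, and Section IV works out examples. Section V concludes. The proofs are in the appendices.

### D. Notation

We write $[a]_t=\max(-t,\min(a,t))$ and $a_+=\max(a,0)$. The letter $g$ denotes a standard Gaussian scalar or vector. Equality in law is $\overset d=$, and $\succeq$ is stochastic domination. The girth of a graph is the length of its shortest cycle, and is $\infty$ for a forest.

A *$k$-lift* of a graph $G$ is a graph $H$ with a $k$-to-one map $\pi$ onto the vertices of $G$ that maps the neighbours of each vertex $i$ bijectively onto those of $\pi(i)$. The sets $\pi^{-1}(v)$ are called *fibres*.

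## II. Convex Geometry

### A. Statistical Dimension

**Definition 1** ([2]). The statistical dimension of a closed convex cone $\mathcal C$ with polar $\mathcal C^\circ$ is $\delta(\mathcal C)=\mathbb E\,\mathrm{dist}^2(g,\mathcal C^\circ)$.

It is monotone under inclusion and equals the dimension when $\mathcal C$ is a subspace.

### B. Linear Inverse Problems and Sample Complexity

Assume $\|x\|_{\rm TV}>0$. Let $\delta=\delta(G,x)$ be the statistical dimension of the descent cone
$$\{z:\ \|x+az\|_{\rm TV}\le\|x\|_{\rm TV}\ \text{for some } a>0\}.$$
Suppose the null space of $A$ is a Haar-distributed subspace of dimension $n-m$. By [2, Theorems 6.1 and 7.1], the number

$$4\exp\Big(-\frac{(m-\delta)^2}{16\max(m,\delta)}\Big)\tag{1}$$

bounds the probability of success when $m\le\delta$, and the probability of failure when $m\ge\delta$.

The polar of the descent cone is $\bigcup_{t\ge0}t\,\partial\|\cdot\|_{\rm TV}(x)$. Hence $\delta\le B_u$, where

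$$B_u:=\inf_{t\ge0}\mathbb E\,\mathrm{dist}^2\big(g,\ t\,\partial\|\cdot\|_{\rm TV}(x)\big).\tag{2}$$

## III. Main result

The bound uses the following features of the signal.

**Definition 2** (Flat graph, net variation and cycle term). The *flat graph* is $F=(V,E_0)$, where $E_0=\{vw\in E:x_v=x_w\}$. We write $l\sim v$ for adjacency in $F$. The *net variation* at $v$ is
$$b_v=\sum_{w:\,vw\in E}\mathrm{sgn}(x_v-x_w).$$
The *cycle term* is
$$\varepsilon(F)=\min_{\mathcal R\subseteq E_0}\Big\{|\mathcal R|+\frac{2n}{\mathrm{girth}(F-\mathcal R)}\Big\}.$$

For example, take $x=(0,0,1,1,1,0)$ on a path. Then $F$ consists of paths with $2$, $3$ and $1$ vertices, $b=(0,-1,1,0,1,-1)$, and $\varepsilon(F)=0$.

In general $\varepsilon(F)\le 2n/\mathrm{girth}(F)$. Also, $\varepsilon(F)$ is at most the cycle rank of $F$, that is, the number of edges outside a spanning forest.

**Definition 3** (Message laws). Let $t\ge0$ and $\mu\in\mathbb R$. Consider a family $\nu=(\nu_{v\to w})$ of probability laws on $[-t,t]$, one for each oriented edge of $F$. Let $g$ and the variables $h_{v\to w}$, with laws $\nu_{v\to w}$, be independent. We write $\nu\in\mathcal M_{t,\mu}$ if, for every oriented edge,

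$$h_{v\to w}\overset d=\Big[g-tb_v-\mu+\sum_{l\sim v,\ l\ne w}h_{l\to v}\Big]_t .\tag{3}$$

The *value* of $\nu$ is

$$\Phi_{t,\mu}(\nu)=\sum_{v\in V}\mathbb E\Big|g-tb_v-\mu+\sum_{l\sim v}h_{l\to v}\Big|-\sum_{vw\in E_0}\mathbb E\,|h_{v\to w}+h_{w\to v}| .\tag{4}$$

The set $\mathcal M_{t,\mu}$ is nonempty by Schauder's theorem. It is compact, and $\Phi_{t,\mu}$ is continuous, in the weak topology. If $F$ is a forest, (3) has exactly one solution, obtained from the leaves inwards by convolving and clipping.

**Theorem 1.** *Let $G$ be a simple graph on $n$ vertices and let $\|x\|_{\rm TV}>0$. Put*

$$\Psi_t=\int_{\mathbb R}\Big(\max_{\nu\in\mathcal M_{t,\mu}}\Phi_{t,\mu}(\nu)-n|\mu|\Big)\,d\mu,\qquad \widehat m=\inf_{t\ge0}\Psi_t .\tag{5}$$

*(a) The statistical dimension satisfies*
$$m_-:=\widehat m-1\ \le\ \delta(G,x)\ \le\ \widehat m+\varepsilon(F)=:m_+ .$$
*In particular, $\widehat m-1\le\delta\le\widehat m$ whenever $F$ is a forest.*

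*(b) Let the null space of $A$ be Haar-distributed of dimension $n-m$, with $m\geq1$. If $m\le m_-$, then $\mathsf P_{\rm TV}$ fails with probability at least $1-4e^{-(m_--m)^2/(16m_-)}$. If $m\ge m_+$, it succeeds with probability at least $1-4e^{-(m-m_+)^2/(16m)}$.*

*(c) Every $k$-lift $\widetilde G$ of $G$ satisfies $\widehat m(\widetilde G,x\circ\pi)=k\,\widehat m(G,x)$. There are $k_q$-lifts $G_q$ with $k_q\to\infty$ and $\delta(G_q,x\circ\pi)/k_q\to\widehat m(G,x)$.*

**Proof sketch.** Fixing the scale $t$ costs at most one measurement, and leaves the expected energy of an optimal flow on $F$. On a lift of $F$, we interpolate between noise that is constant on fibres and noise that is independent. The energy per sheet decreases, by at most $\varepsilon(F)$. As the girth of the lift grows, it converges to an energy on the universal cover. There, almost every level set of the solution is described by independent messages that maximize (4). Integrating over the level gives (5). Appendix A contains the full proof.

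*Discussion.* On a forest, the maximum in (5) is over a single point. On graphs with cycles, (3) may have several solutions. The integrand in (5) is nonnegative, so any measurable choice of solutions, with the integrand replaced by its positive part, still yields a lower bound.

Part (c) is an optimality statement. Suppose a quantity is multiplied by $k$ under $k$-lifts, and bounds $\delta$ from below on all graphs up to an additive constant. Then it is at most $\widehat m$. This applies to any bound that sums over vertices a function of $t$, the degree, the net variation, the same data at the neighbours, and so on to any depth, and then minimizes over $t$.

For images with large flat regions, $\varepsilon(F)$ is of order $n$. The lower bound remains valid there, but we do not claim that it is tight.

**Remark 1** (Prior work). Let $d_v$ be the degree of $v$ in $F$. The proof gives

$$\Psi_t\ge\sum_{v\in V}\mathbb E\big(|g-tb_v|-td_v\big)_+^2 .\tag{6}$$

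On a path, the right side is exactly the function minimized in [1, Theorem 1]. So $\widehat m$ is at least the bound $\widehat m_{\rm TV}$ of that paper.

The gain can be large. Taking $t=\sqrt{\log n}$ shows that $\widehat m_{\rm TV}=O(s\log n)$ for every signal with $s$ jumps. For adjacent alternating jumps, $\widehat m\ge\delta$ is of order at least $\sqrt{sn}$ by [3].

Some additive loss in the lower bound is unavoidable, also in [1], whose argument bounds $B_u$ rather than $\delta$. For $x=(0,1,2)$ the descent cone is a half-space, so $\delta=5/2$, while $\widehat m=\widehat m_{\rm TV}=3$.

## IV. Examples

All examples are analytic; we report no simulations.

### A. Trees and sparse random graphs

Theorem 1 locates $\delta$ within one measurement for every nonconstant signal on a tree or a cycle. It does the same for every image that is constant on no cycle of pixels.

Next, let $G$ have independent edges with probabilities at most $c/n$, for a fixed $c\ge2$. This includes sparse stochastic block models. The expected number of cycles of length at most $\frac12\log_c n$ is at most $2\sqrt n$. Deleting one edge from each gives $\mathbb E\,\varepsilon(G)=O(n/\log n)$. Since $\varepsilon(F)\le\varepsilon(G)$, we obtain
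$$\mathbb E\sup_{x:\ \|x\|_{\rm TV}>0}|\delta(G,x)-\widehat m(G,x)|=O(n/\log n),$$
where an empty supremum is read as $0$.

### B. Regular flat graphs

Fix $d\ge2$, $t\ge0$ and $\mu>0$. Start from $h\equiv t$ and iterate the map on laws

$$h\ \mapsto\ [g+\mu+h_1+\dots+h_{d-1}]_t,\tag{7}$$

where the $h_i$ are independent copies of $h$. The laws decrease stochastically to the largest fixed point $\nu^+_{t,\mu}$. With $h_1,\dots,h_d$ drawn independently from this law, define
$$\rho_d(t)=4\int_0^\infty\mu\ \mathbb P(g+\mu+h_1+\dots+h_d<0)\,d\mu .$$

**Corollary 1.** *Suppose $F$ is $d$-regular and $b$ is constant on each component of $F$. Then*
$$\widehat m\ \ge\ \inf_{t\ge0}\big\{t^2\|b\|_2^2+n\rho_d(t)\big\},$$
*with equality for $d\in\{2,3,4\}$.*

For instance, join two $d$-regular graphs of equal size and growing girth by a $\kappa$-regular bipartite graph. Let $x$ be the indicator of one of the two. For $d\in\{2,3,4\}$,
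$$\delta/n\ \to\ \inf_{t\ge0}\{\kappa^2t^2+\rho_d(t)\}.$$

### C. Sharpness of the cycle term

Let $G$ be the Cartesian product of a cycle of fixed length $\gamma$ and a path with $\ell$ vertices. Let $x$ equal $j$ on the $j$th cycle. Then $F$ has girth $\gamma$ and cycle rank $\ell=n/\gamma$, and $\|b\|_2^2=2\gamma$.

The descent cone contains every vector that is constant on each cycle and has equal values on the first and last cycles. Hence $\delta\ge\ell-1$. On the other hand, $\rho_2(t)\to0$ as $t\to\infty$ (Appendix B), so Corollary 1 gives $\widehat m=o(\ell)$. Therefore
$$\delta-\widehat m=(1-o(1))\,\ell\qquad\text{as }\ell\to\infty .$$
So $\varepsilon(F)$ cannot be multiplied by a constant less than $1$, and the girth term is optimal up to a factor of $2$.

## V. Conclusion

A recursion for scalar laws bounds the TV phase transition from below on every graph. Apart from one measurement, its error is due to the cycles on which the signal is constant. This determines the transition on trees and, to leading order, on locally tree-like graphs. The present method does not evaluate the contribution of the short cycles in a grid.

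## Appendix A: Proof of Theorem 1

### A. Fixing the scale

**Lemma 1.** $B_u-1\le\delta\le B_u$.

*Proof.* Only the first inequality needs proof. Let $\mathcal S=\partial\|\cdot\|_{\rm TV}(x)$, and let $\Pi$ be the projection onto the closed cone generated by $\mathcal S$. Every element of $\mathcal S$ has inner product $\|x\|_{\rm TV}$ with $x$. Hence $\Pi g\in\theta(g)\mathcal S$, where $\theta(g)=\langle\Pi g,x\rangle/\|x\|_{\rm TV}$ is continuous.

Let $t_0$ be a median of $\theta(g)$ and let $\mathcal Z=\{\theta=t_0\}$. Each of $\{\theta\le t_0\}$ and $\{\theta\ge t_0\}$ has Gaussian measure at least $1/2$, and every segment joining them meets $\mathcal Z$. Gaussian isoperimetry gives $\mathbb P(\mathrm{dist}(g,\mathcal Z)>r)\le\mathbb P(|g_1|>r)$. Thus $\mathbb E\,\mathrm{dist}^2(g,\mathcal Z)\le1$.

For $g'\in\mathcal Z$, write $g=p+q$ and $g'=p'+q'$ with $p=\Pi g$ and $p'=\Pi g'$. Then $\langle p,q\rangle=\langle p',q'\rangle=0$ and $\langle p,q'\rangle\le0$. It follows that
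$$\|g-g'\|_2^2\ \ge\ \|p-p'\|_2^2-2\langle p',q\rangle=\|g-p'\|_2^2-\|q\|_2^2 .$$
Since $p'\in t_0\mathcal S$, we get $\mathrm{dist}^2(g,t_0\mathcal S)\le\|q\|_2^2+\mathrm{dist}^2(g,\mathcal Z)$. Take expectations and use $\mathbb E\|q\|_2^2=\delta$. ∎

### B. Flows

Fix $t\ge0$. A *flow* on a finite graph $H$ is a family $z_{ji}=-z_{ij}\in[-t,t]$ indexed by the oriented edges. Put $(\mathrm{div}\,z)_i=\sum_{j\sim i}z_{ji}$ and
$$Q_H(\xi)=\min_z\|\xi+\mathrm{div}\,z\|_2^2 .$$
Let $u=u(\xi)$ be the unique optimal value of $\xi+\mathrm{div}\,z$. It is the residual of a projection onto a convex set, so $u$ is Lipschitz and $\nabla Q_H=2u$. A flow $z$, with $u=\xi+\mathrm{div}\,z$, is optimal if and only if

$$z_{ji}=t\,\mathrm{sgn}(u_j-u_i)\quad\text{on every edge with }u_i\ne u_j.\tag{8}$$

**Lemma 2.**

1. *For almost every $\xi$, the Jacobian of $u$ averages over the blocks of a partition of $H$ into connected sets.*
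2. *For all $\xi,\xi'$, we have $\|u(\xi)-u(\xi')\|_1\le\|\xi-\xi'\|_1$.*
3. *Let $\sigma_i=1$ if $u_i>\mu$, and $\sigma_i=-1$ otherwise. Among sign vectors $\tau$, the vector $\sigma$ maximizes*
$$\mathcal E(\tau)=\sum_i\tau_i(\xi_i-\mu)-t\sum_{ij}|\tau_i-\tau_j|,$$
*where the second sum is over the edges. Moreover, $\mathcal E(\sigma)=\sum_i|u_i-\mu|$.*

*Proof.* Let $\mathcal B$ be a connected component of a set $\{i:u_i=a\}$. Sum $u=\xi+\mathrm{div}\,z$ over $\mathcal B$ and use (8). This gives $a=|\mathcal B|^{-1}(\sum_{j\in\mathcal B}\xi_j+t\kappa)$ for an integer $\kappa$ with $|\kappa|\le|E(H)|$.

So at every point, $u$ agrees with one of finitely many affine maps whose linear parts are block averages. A Lipschitz map has the same derivative as an affine map almost everywhere on the set where the two agree. This proves part 1. Block averages have $\ell_1$ operator norm $1$, which gives part 2.

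For part 3, every sign vector $\tau$ satisfies

$$\sum_i|u_i-\mu|\ge\sum_i\tau_i(u_i-\mu)=\sum_i\tau_i(\xi_i-\mu)+\sum_{ij}z_{ji}(\tau_i-\tau_j)\ge\mathcal E(\tau).\tag{9}$$

By (8), both inequalities are equalities for $\tau=\sigma$. ∎

### C. Comparison with lifts

In this subsection and the next, $F=(V,E_0)$ is any simple graph on $n$ vertices, and $b$ is any vector with $\sum_vb_v=0$. Net variations have this property. For a lift $H$ of $F$, put
$$J_H(t)=\mathbb E\,Q_H(\xi),\qquad \xi_i=g_i-tb_{\pi(i)},$$
with independent $g_i$.

**Lemma 3.** *Every $k$-lift $H$ of $F$ satisfies $0\le J_F(t)-J_H(t)/k\le\varepsilon(F)$.*

*Proof.* We use Slepian's interpolation. Take independent Gaussian vectors $g$ on $F$ and $g'$ on $H$, and set
$$\xi^s_i=\sqrt s\,g_{\pi(i)}+\sqrt{1-s}\,g'_i-tb_{\pi(i)},\qquad 0\le s\le1 .$$
The function $s\mapsto\mathbb EQ_H(\xi^s)$ is continuous and equals $J_H(t)$ at $s=0$. The lift of an optimal flow on $F$ satisfies (8) on $H$, so the value at $s=1$ is $kJ_F(t)$.

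For $0<s<1$, the vector $\xi^s$ has a density. Gaussian integration by parts and Lemma 2 give

$$\frac{d}{ds}\mathbb EQ_H(\xi^s)=\sum_{\substack{i\ne j\\ \pi(i)=\pi(j)}}\mathbb E\,\frac{\partial u_i}{\partial\xi_j}
=\mathbb E\sum_{\mathcal B}\frac1{|\mathcal B|}\sum_{v\in V}n_v(\mathcal B)\big(n_v(\mathcal B)-1\big).\tag{10}$$

Here the first sum is over ordered pairs, $\mathcal B$ runs over the blocks, and $n_v(\mathcal B)=|\mathcal B\cap\pi^{-1}(v)|$. The right side is nonnegative, which proves the first inequality.

For the second, fix $\mathcal R\subseteq E_0$ and let $\gamma=\mathrm{girth}(F-\mathcal R)$. Choose a spanning tree of a block $\mathcal B$, and let $r(\mathcal B)$ be the number of its edges that lie above $\mathcal R$. Deleting these edges leaves $r(\mathcal B)+1$ subtrees.

Consider one such subtree $\mathcal B'$. A path in $\mathcal B'$ between two distinct vertices of a fibre projects to a non-backtracking walk in $F-\mathcal R$ with equal endpoints. Its length is therefore at least $\gamma$.

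A closed tour around $\mathcal B'$ visits all its vertices in $2(|\mathcal B'|-1)$ steps. So $n_v(\mathcal B')\ge2$ implies $\gamma\,n_v(\mathcal B')\le2|\mathcal B'|$. In all cases, $n_v(\mathcal B')\le1+2|\mathcal B'|/\gamma$. Summing over the subtrees gives
$$n_v(\mathcal B)-1\le r(\mathcal B)+2|\mathcal B|/\gamma .$$
Since $\sum_vn_v(\mathcal B)=|\mathcal B|$, the quantity inside the last expectation in (10) is at most
$$\sum_{\mathcal B}\big(r(\mathcal B)+2|\mathcal B|/\gamma\big)\le k|\mathcal R|+2kn/\gamma .$$
Integrate over $s$ and minimize over $\mathcal R$. ∎

### D. Lifts of large girth

**Lemma 4.** *If $H_q$ are $k_q$-lifts of $F$ whose girths tend to infinity, then $J_{H_q}(t)/k_q\to\Psi_t$.*

*Proof.* Let $\pi:T\to F$ be the union of the universal covering trees of the components of $F$. Put independent variables $\xi_i=g_i-tb_{\pi(i)}$ on $T$.

The automorphisms of $T$ that preserve $\pi$ act transitively on each fibre. Call a random field on $T$ *invariant* if its joint law with $\xi$ is preserved by these automorphisms. The symbols $\sum^*_i$ and $\sum^*_{ij}$ denote sums over one lift of each vertex and of each edge of $F$. For an invariant sign field $\tau$, put
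$$\mathcal E^*(\tau)={\sum_i}^*\,\mathbb E\,\tau_i(\xi_i-\mu)-t\,{\sum_{ij}}^*\,\mathbb E|\tau_i-\tau_j| .$$

**Step 1: the limit on $T$.** Let $d_*\ge1$ bound the degrees of $F$. On a finite lift or on $T$, define $z^0=0$ and
$$u^r=\xi+\mathrm{div}\,z^r,\qquad z^{r+1}_{ji}=\Big[z^r_{ji}+\frac{u^r_j-u^r_i}{2d_*}\Big]_t .$$
Then $u_i^r$ depends only on the ball of radius $r$ around $i$.

On a finite lift, this is projected gradient descent with step $1/L$ for a convex objective whose gradient is $L$-Lipschitz, with $L=4d_*$. After $r$ steps, the objective exceeds its minimum by at most $L\|z^0-z^{\rm opt}\|_2^2/(2r)$ [18, Theorem 3.1]. Also, $u$ is the point of least norm in a convex set containing $u^r$. On a $k$-lift we therefore have

$$\|u^r-u\|_2^2\le\|u^r\|_2^2-\|u\|_2^2\le kc_0/r,\qquad c_0=2d_*t^2|E_0| .\tag{11}$$

Fix a vertex $o$ of $T$ and choose a uniform random vertex of $H_q$ above $\pi(o)$. Let $\iota$ be the map from the component of $o$ into $H_q$ that sends $o$ to this vertex and is extended by lifting paths. Each $\iota(i)$ is uniform in its fibre. Hence (11) gives $\mathbb E(u^r_{\iota(i)}-u_{\iota(i)})^2\le c_0/r$.

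For finitely many $i$ and $r$, and for large $q$, the variables $(\xi_{\iota(i)},u^r_{\iota(i)})$ have the same joint law as the variables $(\xi_i,u_i^r)$ on $T$. Two facts follow. On $T$, each sequence $(u^r_i)_r$ is Cauchy in $L^2$, with a limit $u_i$. Moreover,

$$(\xi_{\iota(i)},u_{\iota(i)})_i\ \longrightarrow\ (\xi_i,u_i)_i\quad\text{in finite-dimensional distributions.}\tag{12}$$

The bound $|u_i-\xi_i|\le td_{\pi(i)}$ holds on every lift and on $T$, so moments converge as well. On a finite lift, $\sum_iu_i=\sum_i\xi_i$. Thus

$$\frac{J_{H_q}(t)}{k_q}\to{\sum_i}^*\,\mathbb Eu_i^2,\qquad {\sum_i}^*\,\mathbb Eu_i=0 .\tag{13}$$

**Step 2: regular levels.** Resample $\xi_o$ on $T$ and $\xi_{\iota(o)}$ on $H_q$, and mark the new fields with a prime. The new fields have the same laws as the old ones, so the approximation in Step 1 applies to both together. Lemma 2(2) passes to the limit on every finite set of vertices. Hence, almost surely,
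$$\sum_{i\in T}|u_i-u'_i|\le|\xi_o-\xi'_o| .$$

Write $\sigma_i=\mathrm{sgn}(u_i-\mu)$. The left side equals $\int\#\{i:\sigma_i\ne\sigma'_i\}\,d\mu$. By Fubini's theorem, almost every $\mu$ is *regular* in the following sense:

- $\mu$ is not an atom of any $u_i$;
- resampling any one coordinate of $\xi$ almost surely changes only finitely many of the signs $\sigma_i$.

Fix a regular $\mu$ and put $M(\mu)=\sum^*_i\mathbb E|u_i-\mu|$. By (12), Lemma 2(3) passes to the limit. It shows that almost surely no change of finitely many signs of $\sigma$ gives a positive increment of $\mathcal E$, and that

$$M(\mu)=\mathcal E^*(\sigma).\tag{14}$$

For any invariant sign field $\tau$, invariance lets us regroup the terms as in (9):
$${\sum_i}^*\,\mathbb E|u^r_i-\mu|\ \ge\ {\sum_i}^*\,\mathbb E\,\tau_i(\xi_i-\mu)+{\sum_{ij}}^*\,\mathbb E\,z^r_{ji}(\tau_i-\tau_j)\ \ge\ \mathcal E^*(\tau).$$
Letting $r\to\infty$ gives

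$$M(\mu)\ge\mathcal E^*(\tau).\tag{15}$$

**Step 3: every solution of (3) has value at most $M(\mu)$.** A *message field* is an invariant family $(h_{i\to j})$ on the oriented edges of $T$ with two properties. First, for every $i$, the variables $\xi_i$ and $h_{l\to i}$, $l\sim i$, are independent. Second, almost surely,

$$h_{i\to j}=[a_i-h_{j\to i}]_t,\qquad\text{where}\quad a_i=\xi_i-\mu+\sum_{l\sim i}h_{l\to i}.\tag{16}$$

The marginal laws of a message field form an element $\nu$ of $\mathcal M_{t,\mu}$. The two messages on an edge are independent, and $a_i\ne0$ almost surely. Put $\tau_i=\mathrm{sgn}(a_i)$. We claim that

$$\Phi_{t,\mu}(\nu)=\mathcal E^*(\tau).\tag{17}$$

To see this, write $h=h_{i\to j}$ and $h'=h_{j\to i}$. By (16), $\tau_i(h+h')\ge0$, with equality only if $h'=-t\tau_i$. Likewise $\tau_j(h+h')\ge0$, with equality only if $h=-t\tau_j$. If $\tau_i\ne\tau_j$, both equalities must hold. Whether or not $\tau_i=\tau_j$, we obtain
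$$\tau_ih'+\tau_jh-|h+h'|=-t|\tau_i-\tau_j| .$$
Substitute $|a_i|=\tau_ia_i$ in (4) and collect the terms of each edge, using invariance. This gives (17).

Conversely, every $\nu\in\mathcal M_{t,\mu}$ comes from a message field. On a finite subtree of $T$, place independent messages with the laws $\nu$ on the entering edges, independently of $\xi$ on the subtree. Compute all messages leaving its vertices by (16). By (3), the resulting joint laws are consistent when a vertex is added to the subtree. Kolmogorov's extension theorem, applied independently on each component, gives an invariant field.

Now (15) and (17) show that $\Phi_{t,\mu}(\nu)\le M(\mu)$ for every $\nu\in\mathcal M_{t,\mu}$.

**Step 4: some solution has value $M(\mu)$.** Let $T_{i\to j}$ be the component of $i$ after deleting the edge $ij$. Consider the sign fields $\tau$ on $T_{i\to j}$ that differ from $\sigma$ at finitely many vertices. Their energy increments are the finite sums
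$$\Gamma(\tau)=\sum_l(\tau_l-\sigma_l)(\xi_l-\mu)-t\sum_{ll'}\big(|\tau_l-\tau_{l'}|-|\sigma_l-\sigma_{l'}|\big),$$
taken over the vertices and edges of $T_{i\to j}$. Step 2 gives $\Gamma(\tau)\le2t$, because only the edge $ij$ has been omitted. For $s=\pm1$, we may therefore define the finite quantities

$$W_{i\to j}(s)=\sup\{\Gamma(\tau):\tau_i=s\},\qquad h_{i\to j}=\Big[\frac{W_{i\to j}(1)-W_{i\to j}(-1)}2\Big]_t .\tag{18}$$

Once $\tau_i$ is fixed, the supremum splits over the branches at $i$. The elementary identity
$$\max_{s'=\pm1}\big(as'-t|s-s'|\big)=s[a]_t+(|a|-t)_+$$
then gives
$$W_{i\to j}(s)=s\Big(\xi_i-\mu+\sum_{l\sim i,\ l\ne j}h_{l\to i}\Big)+\text{a term that does not depend on } s .$$
Thus (16) holds.

The same computation on the whole component shows that the best increment with $\tau_i=s$ is $sa_i$ plus a term that does not depend on $s$. By Step 2, the choice $s=\sigma_i$ is optimal. Hence $\sigma_ia_i=|a_i|$.

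The field (18) is invariant by construction. It remains to prove independence. The message $h=h_{i\to j}$ is determined by $\xi$ and $\sigma$ on $T_{i\to j}$. A finite change of $\sigma$ adds the same constant to both values of $W_{i\to j}$. By regularity, $h$ is therefore almost surely unchanged when one coordinate outside $T_{i\to j}$ is resampled. By iteration, the same holds for finitely many such coordinates.

Given $\eta>0$, choose a function $h_\eta$ of finitely many coordinates with $\|h-h_\eta\|_{L^2}\le\eta$. Resample those of its coordinates that lie outside $T_{i\to j}$, and call the result $h'_\eta$. Then $\|h-h'_\eta\|_{L^2}\le\eta$. Conditioning on the original $\xi$ shows that $h$ is within $\eta$ of a function of $\xi|_{T_{i\to j}}$.

Since $\eta$ is arbitrary, $h$ is itself such a function. The trees $T_{l\to i}$, $l\sim i$, are disjoint and do not contain $i$, which gives the required independence.

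So (18) is a message field whose sign field is $\sigma$. Combining (14), (17) and Step 3, we get
$$\max_{\nu\in\mathcal M_{t,\mu}}\Phi_{t,\mu}(\nu)=M(\mu)\qquad\text{for almost every }\mu .$$

**Step 5: integration.** For every real $a$,
$$a^2=\int_{\mathbb R}\big(|a-\mu|-|\mu|+a\,\mathrm{sgn}\,\mu\big)\,d\mu,$$
and the integrand is nonnegative. Apply this to $a=u_i$, take expectations and sum. The linear terms cancel by (13), so

$${\sum_i}^*\,\mathbb Eu_i^2=\int_{\mathbb R}\big(M(\mu)-n|\mu|\big)\,d\mu=\Psi_t .\tag{19}$$

Together with (13), this proves the lemma. ∎

### E. Completion of the proof

Every finite graph $(V,E)$ has lifts of arbitrarily large girth. Take the vertex set $V\times\mathbb Z_2^E$, and for each edge $e=vw$ join $(v,a)$ to $(w,a+\mathbf 1_e)$. A cycle in this lift projects to a closed non-backtracking walk that uses every edge an even number of times. The edges used contain a cycle, so the girth at least doubles. The construction can be repeated.

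Lemmas 3 and 4 now give

$$\Psi_t\le J_F(t)\le\Psi_t+\varepsilon(F)\qquad\text{for every }t\ge0.\tag{20}$$

For the flat graph and net variation of $x$, the chain rule for subdifferentials gives
$$t\,\partial\|\cdot\|_{\rm TV}(x)=\{tb-\mathrm{div}\,z:\ z\text{ a flow on }F\}.$$
Hence $B_u=\inf_tJ_F(t)$, and (20) with Lemma 1 proves (a).

Part (b) follows from (a) and (1), since $(\delta-m)^2/\delta$ is increasing in $\delta$ for $\delta\ge m$.

For (c), the flat graph of $(\widetilde G,x\circ\pi)$ is a $k$-lift $\widetilde F$ of $F$, and its net variation is $b\circ\pi$. A $k'$-lift of $\widetilde F$ is a $kk'$-lift of $F$. By Lemma 4, the function $\Psi_t$ of the lifted signal is $k$ times that of $x$.

Now let $G_q$ be the iterated lifts of $G$ constructed above. Their degrees $k_q$ tend to infinity because $E\ne\emptyset$. Part (a) gives
$$-\frac1{k_q}\le\frac{\delta(G_q,x\circ\pi)}{k_q}-\widehat m\le\frac{2n}{\mathrm{girth}(G_q)},$$
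which proves (c).

Finally, (6) follows from (19) and $|u_i-\xi_i|\le td_{\pi(i)}$. ∎

## Appendix B: Proof of Corollary 1

The case $t=0$ is immediate, since $\Psi_0=n$ and $\rho_d(0)=1$. Let $t>0$.

Let $u$ be the field of Lemma 4 on the $d$-regular tree with $b=0$, and put $R_d(t)=\mathbb Eu_o^2$. The iterates in Step 1 are odd in $\xi$, commute with adding a constant, and commute with all automorphisms of the tree. Hence $u_o$ is symmetric, and for the given signal (19) becomes
$$\Psi_t=t^2\|b\|_2^2+nR_d(t).$$
We must show that $R_d\ge\rho_d$, with equality for $d\le4$.

**The inequality.** Take $\mu>0$ such that $\pm\mu$ are regular. The messages (18) at level $-\mu$ have a common law $\nu$, which is a fixed point of (7). Step 4 gives
$$\mathbb P(u_o<-\mu)=\mathbb P(g+\mu+h_1+\dots+h_d<0),$$
with independent $h_i$ of law $\nu$. Also, $R_d(t)=4\int_0^\infty\mu\,\mathbb P(u_o<-\mu)\,d\mu$. Since $\nu^+:=\nu^+_{t,\mu}\succeq\nu$, we get $R_d\ge\rho_d$.

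For equality it suffices to prove $\nu=\nu^+$. Let $\mathcal I=(-t,t)$ and
$$f(y)=\nu^+((y,\infty))-\nu((y,\infty)).$$
This function vanishes almost everywhere outside $\mathcal I$.

**The case $d=2$.** The fixed point equations give $f(y)=\mathbb Ef(y-g-\mu)$ on $\mathcal I$. So $\|f\|_\infty\le\mathbb P(|g|<t)\,\|f\|_\infty$, and $f=0$.

**The cases $d=3,4$.** Let $\check\nu$ denote the reflection of $\nu$. We first show that $\nu\succeq\check\nu$.

Use primes for the objects at level $+\mu$. Then $\sigma\ge\sigma'$, and by symmetry $h'_{i\to j}$ has law $\check\nu$. Let $\tau$ and $\tau'$ be finite modifications of $\sigma$ and $\sigma'$ on $T_{i\to j}$, with $\tau_i=-1$ and $\tau'_i=1$. Their pointwise maximum $\tau\vee\tau'$ and minimum $\tau\wedge\tau'$ are finite modifications of $\sigma$ and $\sigma'$, respectively. Submodularity of the cut function, together with $\mu>0$, gives
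$$\Gamma(\tau\vee\tau')+\Gamma'(\tau\wedge\tau')\ge\Gamma(\tau)+\Gamma'(\tau').$$
Thus $W(1)+W'(-1)\ge W(-1)+W'(1)$, which implies $h_{i\to j}\ge h'_{i\to j}$. So $\nu\succeq\check\nu$, and therefore also $\nu^+\succeq\check\nu^+$.

Put $p=d-1$ and $c=\mu/(p-1)$. Let $\lambda$ and $\lambda_+$ be the laws $\nu$ and $\nu^+$ shifted to the right by $c$. With $\varphi$ the Gaussian density, define for any two laws the strictly positive kernel
$$K_{\lambda,\lambda'}=\varphi*\sum_{l=0}^{p-1}\lambda^{*l}*\lambda'^{*(p-1-l)} .$$

Let $X,X_1,\dots,X_p$ be independent with law $\lambda$, and let $S=g+\sum_lX_l$. By (7), $X$ has the law of $S$ clipped to $[-t+c,\,t+c]$. The function
$$U(y)=\mathbb P(X>y)-\mathbb P(-X>y)$$
is nonnegative and has integral $2\,\mathbb EX>0$. For $|y|<t+c$,
$$U(y)\ \ge\ \mathbb P(S>y)-\mathbb P(-S>y)=(K_{\lambda,\check\lambda}*U)(y)>0 .$$
The equality follows by reflecting the summands one at a time.

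In particular, $U>0$ on $(t,t+c)$. Hence $K_{\lambda,\check\lambda}*(U\mathbf 1_{\mathcal I})<U$ on $\mathcal I$. The kernel $K_{\lambda,\check\lambda}$ is even. If $f\ne0$, the Schur test therefore gives

$$\langle f,K_{\lambda,\check\lambda}*f\rangle\le\int_{\mathcal I}f^2\,\frac{K_{\lambda,\check\lambda}*(U\mathbf 1_{\mathcal I})}{U}<\|f\|_2^2 .\tag{21}$$

The same argument applies with $\lambda_+$ in place of $\lambda$.

Next, exchange the summands one at a time in the fixed point equations for $\nu$ and $\nu^+$. Since $\mu=(p-1)c$, this gives $f=K_{\lambda,\lambda_+}*f$ on $\mathcal I$.

Let $\alpha$ and $\beta$ be the characteristic functions of $\lambda$ and $\lambda_+$. For $p\in\{2,3\}$,
$$\mathrm{Re}\sum_{l=0}^{p-1}\alpha^l\beta^{p-1-l}\le\frac12\sum_{l=0}^{p-1}\big(\alpha^l\bar\alpha^{\,p-1-l}+\beta^l\bar\beta^{\,p-1-l}\big).$$
For $p=2$ this is an identity. For $p=3$ it reduces to $2\,\mathrm{Re}(\alpha\beta)\le|\alpha|^2+|\beta|^2$. The Fourier transform of $\varphi$ is positive, so Plancherel's theorem yields
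$$\|f\|_2^2=\langle f,K_{\lambda,\lambda_+}*f\rangle\le\tfrac12\big\langle f,(K_{\lambda,\check\lambda}+K_{\lambda_+,\check\lambda_+})*f\big\rangle .$$
This contradicts (21) unless $f=0$. ∎

**The limit used in Section IV-C.** Apply (20) to the cycle $C_N$ with $b=0$. This gives $N\rho_2(t)\le J_{C_N}(t)$. For fixed $g$ and large $t$, every entry of $u(g)$ equals the mean of $g$. Since $Q_{C_N}(g)\le\|g\|_2^2$, dominated convergence gives $J_{C_N}(t)\to1$. Hence $\limsup_{t\to\infty}\rho_2(t)\le1/N$ for every $N\ge3$, and $\rho_2(t)\to0$.
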